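# Exact and efficient conditional inference for probability ratios: From 2 by 2 tables to general ratio parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning on the margins of a 2 by 2 table gives a likelihood for the odds ratio that is exactly free of the baseline probability and asymptotically efficient. Tan (2019) left open how to perform conditional inference for the probability ratio. We construct conditional likelihoods for that ratio with both properties, by deleting a small, randomly composed part of the sample and conditioning on a summary of the remainder. They are efficient for large tables, for many sparse tables, and for two-sample survival data with ties. The principle extends to any vector of ratios of expectations of bounded nonnegative kernels, in a fully nonparametric model. For multinomial data, we characterize the parameters that admit an exact conditional likelihood. They include the probability difference and exclude the hazard ratio for grouped event times. Our construction loses a fraction $O(N^{-1/3})$ of the information. For the probability ratio, no conditional exponential family with the log ratio as its natural parameter can improve this order.

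## 1 Introduction

Conditional inference is a main reason for the popularity of the odds ratio. Given the margins of a $2\times2$ table, the remaining count follows a known one-parameter exponential family (Fisher 1935). This fact supplies exact tests, exact confidence intervals, and a concave log-likelihood that can be added over strata or risk sets. The resulting inference is efficient for a few large tables and for many sparse tables (Andersen 1970; Lindsay 1983). Following Tan (2019), we call these Settings I and II.

There has been no comparable theory for the probability ratio, because the distribution given the margins depends on the odds ratio (Fay & Hunsberger 2021). Conditioning is available if the study uses inverse sampling (Lui 1995). With binomial sampling, one relies on estimating functions (Greenland & Robins 1985). Tan (2019, 2020) showed that the Breslow–Peto estimator is consistent for the probability ratio in both settings. Its criterion is not a true likelihood, however, and it is generally inefficient. Tan (2019, Remark 9) identified conditional inference in this model as unresolved.

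The difficulty extends well beyond the probability ratio. For parameters that are not canonical, adjusted profile likelihood (Cox & Reid 1987), empirical likelihood (Owen 1988), and approximate co-sufficient sampling (Barber & Janson 2022) eliminate nuisance parameters only approximately. For bounded means, there are tests and intervals with finite-sample validity, including asymptotically efficient ones (Romano & Wolf 2000; Ming et al. 2026; Zhu & Duchi 2026; arXiv:2612.40567). These do not provide a likelihood, that is, a single statistic whose conditional distribution is known at every value of the parameter.

We show that exact and efficient conditional likelihoods exist much more widely once auxiliary randomization is allowed.

First, we give a closed-form conditional likelihood for the probability ratio, with a finite-sample bound on its information. We also prove that the order of its information loss is optimal (Propositions 1 and 2).

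Second, and this is the main result, we construct an exact and efficient conditional likelihood for any vector of ratios of expectations of bounded nonnegative kernels (Proposition 3). For multinomial data, there is a matching converse (Proposition 4).

Finally, we obtain full efficiency for the probability ratio in Settings I and II, and a partial likelihood for tied survival data whose information is efficient uniformly over time grids (Corollaries 1 and 2). Table 1 summarizes the results for one table of size $N$.

**Table 1.** Exact conditional likelihoods for a $2\times2$ table

| Parameter | Exists | Fraction of information lost |
|---|---|---|
| Odds ratio | yes (classical) | $O(N^{-1})$; see arXiv:2612.40759 |
| Probability ratio | yes | order $N^{-1/3}$, sharp as in Proposition 2 |
| Probability difference | yes | $O(N^{-1/3})$ |
| Hazard ratio, grouped times | no | all |

Several ingredients have precedents. Conditioning on a randomized summary is the idea of data fission (Leiner et al. 2025). Simulating a coin whose bias is a rational function of another bias (Mossel & Peres 2005) already yields a nuisance-free likelihood, but generally loses a fixed fraction of the information. McCormack (2025) uses polynomial structure to characterize the existence of unbiased tests. Our information bound is a discrete relative of the van Trees inequality (Gill & Levit 1995), with the trigonometric weights familiar from Bickel (1981).

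## 2 Analysis of 2 by 2 tables

For $z=1,2$, group $z$ has $N_z$ subjects, with $n_{z1}$ successes and $n_{z2}$ failures. The counts $n_{11}$ and $n_{21}$ are independent binomial with probabilities $p_{11},p_{21}\in(0,1)$. Write $p_{z2}=1-p_{z1}$, $N=N_1+N_2$, and $\phi=e^\gamma=p_{11}/p_{21}$. With the baseline unknown, the efficient information for $\gamma$ is $1/v$, where
$$
v=\frac{p_{12}}{N_1p_{11}}+\frac{p_{22}}{N_2p_{21}}.
$$
Throughout, for an integer $m\ge1$, we use the probability distribution
$$
\lambda(u)=\frac{2}{m+2}\sin^2\{(u+1)t\},\quad u=0,\ldots,m,\qquad t=\frac{\pi}{m+2}. \tag{1}
$$

### 2.1 A conditional likelihood for the probability ratio

Let $m\le n=\min(N_1,N_2)$, and draw $K$ from $\lambda$ independently of the data. Delete $m-K$ randomly chosen subjects from group 1 and $K$ from group 2. Let $R=(R_1,R_2)$ be the numbers of *failures* remaining in the two groups.

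**Proposition 1.** (i) For all $(p_{11},p_{21})$,
$$
P(K=k\mid R)\ \propto\ \lambda(k)\binom{N_1-m+k}{R_1}\binom{N_2-k}{R_2}e^{k\gamma},\qquad k=0,\ldots,m. \tag{2}
$$
(ii) The information $\mathcal I=E\{\operatorname{var}(K\mid R)\}$ in this conditional likelihood satisfies
$$
\mathcal I\ \ge\ \frac{\cos^2t}{4\sin^2t+v_m},\qquad v_m=\sum_{z=1}^2\frac{p_{z2}}{(N_z-m+1)p_{z1}}. \tag{3}
$$
If $m=\lceil n^{2/3}\rceil$ and $p_{11},p_{21}\le1-\epsilon$, then $v\mathcal I\ge1-51\,\epsilon^{-1}n^{-1/3}$.

Marginally, $K$ is pure noise. But $R$ determines the total number of remaining successes, and $K$ determines how that total is divided between the groups. When $m$ is much larger than $\sqrt N$, the uncertainty in the remaining group sizes prevents $R$ from revealing much about $\gamma$. When $m$ is much smaller than $N$, the deletion costs little. Almost all the information then lies in (2). The bound is uniform as the success probabilities tend to zero.

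**Remark 1.** For independent tables with $\log\phi_j=x_j^{\mathrm T}\gamma$, the product of the factors (2) is an exponential family in $\gamma$ with sufficient statistic $\sum_jx_jK_j$. Its distribution is obtained by convolution. Nuisance components of $\gamma$ can be removed by further conditioning, as in exact logistic regression.

**Remark 2.** Let $\bar\ell(\gamma)$ be the conditional log-likelihood averaged over the randomization, with the data held fixed. This criterion is concave and involves no randomization. Its score is unbiased, and its expected negative Hessian is $\mathcal I$. By Jensen's inequality, its score variance is at most $\mathcal I$, and $E\exp\{\bar\ell(\gamma')-\bar\ell(\gamma)\}\le1$ for all $\gamma'$ when $\gamma$ is the true value.

### 2.2 The cost of conditioning

A *reduction* is a pair $(R,K)$ computed from the data and from independent random variables with a known distribution. It is *discrete* if its range is countable.

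**Proposition 2.** Suppose that $N_1/N$ tends to a limit in $(0,1)$, and let $\Omega\subset(0,1)^2$ be nonempty and open. There is a constant $c_0>0$ such that the following holds for all large $N$. Every discrete reduction with real-valued $K$ and
$$
P(K=k\mid R=r)\propto c(r,k)e^{k\gamma},
$$
where $c(r,k)$ is free of $(p_{11},p_{21})$, satisfies $\sup_\Omega(1-v\mathcal I)\ge c_0N^{-1/3}$.

The exponential form is what gives the sufficient statistic in Remark 1. Proposition 2 makes no claim about conditional likelihoods of other forms.

## 3 Analysis of general ratio parameters

### 3.1 Construction and efficiency

Consider $G$ independent samples. Sample $z$ consists of independent observations $X_{z1},\ldots,X_{zN_z}$ from an unrestricted distribution $F_z$. Let $F=(F_1,\ldots,F_G)$ and $N=\sum_zN_z$.

A *batch* consists of a fixed number $d_z$ of observations from each sample $z$. A *kernel* is a measurable function of a batch with values in $[0,1]$. Given kernels $a_l,b_l$ with positive means $\alpha_l,\beta_l$, the parameter of interest is
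$$
\gamma=(\gamma_1,\ldots,\gamma_s)^{\mathrm T},\qquad \gamma_l=\log(\alpha_l/\beta_l).
$$
Up to monotone transformations, this covers probability ratios, bounded means, the Mann–Whitney probability, win ratios, and Cohen's kappa. For a probability difference $\delta$, take $a=(1+X_{11}-X_{21})/2$ and $b=1-a$, so that $\gamma=\log\{(1+\delta)/(1-\delta)\}$.

Let $\tilde\gamma_l$ be the log ratio of the $U$-statistics for $a_l$ and $b_l$. Its linear approximation is
$$
\tilde\gamma-\gamma=T+o_p(N^{-1/2}),\qquad T=\sum_z\frac1{N_z}\sum_ih_z(X_{zi}).
$$
Here the $l$th component of $h_z(x)$ is the sum, over the $d_z$ arguments from sample $z$, of the expectation of $a_l/\alpha_l-b_l/\beta_l$ with that argument fixed at $x$. The matrix $v=\operatorname{var}(T)$ is the nonparametric variance bound (van der Vaart 1998, Chapters 12 and 25).

For integers $M\ge m\ge1$ with $N_z\ge(2sM+1)d_z$, define a reduction as follows.

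1. Set aside $2s$ disjoint lists of $M$ batches, one list for each kernel. The other observations form the *main sample*.
2. Mark each listed batch independently, with probability equal to the value of its list's kernel on that batch. Let $\mathcal E$ be the event that every list has at least $m$ marks.
3. Draw $U_1,\ldots,U_s$ independently from (1). On $\mathcal E$, delete the first $U_l$ marked batches in the list for $a_l$ and the first $m-U_l$ in the list for $b_l$.
4. On $\mathcal E$, set $K=U$, and let $R$ be all remaining observations, *unordered within each sample and without their marks*. Off $\mathcal E$, set $K=0$ and let $R$ be a dummy symbol.

Write $D=K-E(K\mid R)$ and $\mathcal I=E(DD^{\mathrm T})$. Matrix inequalities refer to the order on variance matrices.

**Proposition 3.** (i) There is a known function $c(R,k)$ such that, for every $F$ and all sample sizes as above,
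$$
P(K=k\mid R)=\frac{c(R,k)\exp(k^{\mathrm T}\gamma)}{\sum_{k'}c(R,k')\exp(k'^{\mathrm T}\gamma)}. \tag{4}
$$
Hence $D$ is the conditional score and $\mathcal I$ is its information.

(ii) Fix $\epsilon>0$, and take $m=\lceil N^{2/3}\rceil$ and $M=\lceil2m/\epsilon\rceil$. Suppose that all $N_z/N$, $\alpha_l$, $\beta_l$, and the eigenvalues of $Nv$ are at least $\epsilon$. Then, for large $N$,
$$
(1-CN^{-1/3})\,v^{-1}\le\mathcal I\le v^{-1},\qquad E\|vD-T\|^2\le CN^{-4/3},
$$
where $C$ depends only on $\epsilon$, $s$, $G$, and the batch sizes.

(iii) Suppose also that the components of $\gamma$ have a common value, to be estimated from the one-parameter family (4). Put
$$
I^*=\mathbf 1^{\mathrm T}v^{-1}\mathbf 1,\qquad \bar\gamma=\mathbf 1^{\mathrm T}v^{-1}\tilde\gamma/I^*.
$$
The conditional maximum likelihood estimator is $\bar\gamma+o_p(N^{-1/2})$. For $0<q<1/2$, inverting the two conditional tails of $\sum_lK_l$ at level $q$ gives an interval with endpoints
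$$
\bar\gamma\pm\Phi^{-1}(1-q)/\sqrt{I^*}+o_p(N^{-1/2}).
$$

By (i), the interval in (iii) has coverage at least $1-2q$ at every sample size, or exactly $1-2q$ if the tail probabilities are randomized in the usual way. For $s=1$, it agrees to first order with the efficient Wald interval.

**Remark 3.** Exactness does not involve $\epsilon$. The choice $M=\lceil m\log N\rceil$ requires no knowledge of $\epsilon$. With this choice, the same proof gives (iii), and gives (ii) with $C$ replaced by $C\log N$.

### 3.2 Parameters that admit a conditional likelihood

Suppose now that each sample is multinomial, and let $p$ collect the cell probabilities, all positive. A discrete reduction is a *conditional likelihood for* $\tau(p)$ if the probabilities $P(K=k\mid R=r)$ depend on $p$ only through $\tau(p)$ and are not all constant in $p$.

**Proposition 4.** A conditional likelihood for $\tau$ exists at some sample sizes if and only if there is a function $f$ such that
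$$
f\{\tau(p)\}=A(p)/B(p),
$$
where $A$ and $B$ are nonzero polynomials with nonnegative coefficients and $A/B$ is not constant. In that case, there are conditional likelihoods that are asymptotically efficient for $\log f(\tau)$ at every $p$ where its gradient on the product of simplices is nonzero.

Classical conditioning treats the case in which $A$ and $B$ are monomials. Proposition 4 covers, in particular, every rational function $\tau=A_0/B_0$ with $B_0>0$ on the closed product of simplices. To see this, take $c>\max|\tau|$, so that $cB_0\pm A_0>0$. A polynomial that is positive on a polytope is a nonnegative combination of products of the linear functions defining its facets (Handelman 1988). Hence $f(\tau)=(c+\tau)/(c-\tau)$ has the required form.

**Remark 4.** Grouping the event times in Cox's continuous-time model gives $p_{12}=p_{22}^{\tau}$, where $\tau$ is the hazard ratio. This parameter has no conditional likelihood at any sample size. Indeed, fix an irrational $\tau$. The polynomial $A-f(\tau)B$ would vanish on that curve. The exponents $i+j\tau$ are distinct, so the polynomial would be zero, and $A/B$ would be constant.

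### 3.3 Large tables and many sparse tables

Consider $J$ independent tables with a common probability ratio $\phi=e^\gamma$.

In Setting I, $J$ and the probabilities are fixed, and the $2J$ group sizes grow proportionally. We apply Section 3.1 to the $2J$ groups, with $d_z=1$. The kernels $a_j$ and $b_j$ are the success indicators for the two groups of table $j$.

In Setting II, the tables have fixed sizes $(N_1,N_2)$ and $J\to\infty$. Finitely many different sizes can be handled by multiplying the likelihoods for the separate classes. We put the tables in random order and treat *each table as one observation*, with batches of size one. For $l=(i,i')$, where $0\le i<N_1$ and $0\le i'<N_2$, take
$$
a_l=g_{i+1,i'},\qquad b_l=g_{i,i'+1},\qquad g_{i,i'}=\frac{\binom{n_{11}}{i}\binom{n_{21}}{i'}}{\binom{N_1}{i}\binom{N_2}{i'}}.
$$
Because $Eg_{i,i'}=p_{11}^ip_{21}^{i'}$, we have $Ea_l=\phi\,Eb_l$ in every table. In both settings, choose $m$ and $M$ as in Remark 3.

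**Corollary 1.** In both settings, (4) holds with $k^{\mathrm T}\gamma$ replaced by $\gamma\sum_lk_l$, for every fixed sequence of baseline probabilities. Moreover:

(i) In Setting I, Proposition 3(iii) holds with $I^*=\sum_j1/v_j$, the efficient information.

(ii) In Setting II, suppose that the baselines are independent draws from an unknown distribution $Q$. Assume that its support is a compact subset of $(0,\min(1,1/\phi))$ with more than $N_1+N_2$ points. Then Proposition 3(iii) holds, and $I^*$ is the semiparametric information bound.

No weights and no features of $Q$ need to be estimated. The Breslow–Peto estimator uses only the pair $l=(0,0)$. It is strictly less efficient in (ii) when, for example, $\phi=1$ and $N_2\ge2$.

## 4 Two-sample survival analysis

Let $(Y_i,\delta_i,Z_i)$, $i=1,\ldots,N$, be independent and identically distributed follow-up times, event indicators, and group labels, with events recorded at $t_1<\cdots<t_J$. Define
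$$
P_{zj}=P(Y\ge t_j,Z=z),\qquad p_{z1j}=P(Y=t_j,\delta=1\mid Y\ge t_j,Z=z).
$$
The probability ratio model of Tan (2019) is $p_{11j}=\exp(x_j^{\mathrm T}\gamma)p_{21j}$. Its efficient information is
$$
\mathcal I^*=N\sum_{j=1}^J\left(\frac{1-p_{11j}}{P_{1j}p_{11j}}+\frac{1-p_{21j}}{P_{2j}p_{21j}}\right)^{-1}x_jx_j^{\mathrm T}.
$$

Apply Section 2.1 to each risk set, with fresh randomization and $m=\lceil n^{2/3}\rceil$. A subject deleted at one time is restored in forming later risk sets. Let $L_j(\gamma)$ be the normalized probability (2) of the realized $K_j$, with log ratio $x_j^{\mathrm T}\gamma$. Set $L_j=1$ if either group is empty.

**Corollary 2.** (i) The product $\prod_jL_j(\gamma)$ is a partial likelihood in the sense of Cox (1975). If $\gamma$ is the true value, then $\prod_{i\le j}L_i(\gamma')/L_i(\gamma)$ is a martingale in $j$ with mean one, for every $\gamma'$.

(ii) Suppose that $P_{zj}\ge\epsilon$ and $0<p_{z1j}\le1-\epsilon$ for all $z,j$. Then the expected information in this partial likelihood is at least $(1-CN^{-1/3})\mathcal I^*$. The constant $C$ depends only on $\epsilon$, and not on the number of event times or the frequency of ties.

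## 5 Numerical illustration

Table 2 evaluates the bound (3) for $N_1=N_2=n$ and $p_{11}=p_{21}=p$.

**Table 2.** Guaranteed efficiency $v\mathcal I$ of (2), rounded down

| | $n=100$ | $n=1000$ | $n=10000$ |
|---|---|---|---|
| $p=.01$ | .78 ($m=15$) | .89 ($m=70$) | .94 ($m=300$) |
| $p=.1$ | .61 ($m=30$) | .78 ($m=150$) | .89 ($m=700$) |

The approach to full efficiency is slow, in line with Proposition 2. In moderate samples, the reason to use (2) is its exactness. Evaluating it requires $m+1$ terms. The general coefficient $c(R,k)$ is also a finite sum, given in the Supplement, but we have not studied its efficient computation.

## References

Andersen, E.B. (1970) Asymptotic properties of conditional maximum-likelihood estimators, *Journal of the Royal Statistical Society*, Ser. B, 32, 283–301.

arXiv:2612.40567. Leave-one-out testing by betting, preprint.

arXiv:2612.40759. How much is lost by conditioning on the number of events?, preprint.

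Barber, R.F. and Janson, L. (2022) Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling, *Annals of Statistics*, 50, 2514–2544.

Bickel, P.J. (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Annals of Statistics*, 9, 1301–1309.

Chen, L.H.Y., Goldstein, L., and Shao, Q.-M. (2011) *Normal Approximation by Stein's Method*, Berlin: Springer.

Cox, D.R. (1975) Partial likelihood, *Biometrika*, 62, 269–276.

Cox, D.R. and Reid, N. (1987) Parameter orthogonality and approximate conditional inference, *Journal of the Royal Statistical Society*, Ser. B, 49, 1–39.

Fay, M.P. and Hunsberger, S.A. (2021) Practical valid inferences for the two-sample binomial problem, *Statistics Surveys*, 15, 72–110.

Fisher, R.A. (1935) The logic of inductive inference, *Journal of the Royal Statistical Society*, 98, 39–54.

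Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, *Bernoulli*, 1, 59–79.

Greenland, S. and Robins, J.M. (1985) Estimation of a common effect parameter from sparse follow-up data, *Biometrics*, 41, 55–68.

Handelman, D. (1988) Representing polynomials by positive linear functions on compact convex polyhedra, *Pacific Journal of Mathematics*, 132, 35–62.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025) Data fission: Splitting a single data point, *Journal of the American Statistical Association*, 120, 135–146.

Lindsay, B.G. (1983) Efficiency of the conditional score in a mixture setting, *Annals of Statistics*, 11, 486–497.

Lui, K.-J. (1995) Confidence intervals for the risk ratio in cohort studies under inverse sampling, *Biometrical Journal*, 37, 965–971.

McCormack, A. (2025) On the existence of unbiased hypothesis tests: An algebraic approach, arXiv:2506.08259.

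Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026) A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661.

Mossel, E. and Peres, Y. (2005) New coins from old: Computing with unknown bias, *Combinatorica*, 25, 707–724.

Owen, A.B. (1988) Empirical likelihood ratio confidence intervals for a single functional, *Biometrika*, 75, 237–249.

Romano, J.P. and Wolf, M. (2000) Finite sample nonparametric inference and large sample efficiency, *Annals of Statistics*, 28, 756–778.

Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.

Tan, Z. (2020) Consistent and robust inference in hazard probability and odds models with discrete-time survival data, arXiv:2012.03451.

van der Vaart, A.W. (1998) *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Zhu, Y. and Duchi, J.C. (2026) Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality, arXiv:2609.05360.

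---

# Supplementary Material

## I A summation by parts identity

Extend (1) by $\lambda(-1)=\lambda(m+1)=0$. For $u=0,\ldots,m$, define
$$
d^\pm(u)=\{\lambda(u\pm1)/\lambda(u)\}^{1/2}=\cos t\pm\xi(u),\qquad \xi(u)=\sin t\,\cot\{(u+1)t\}.
$$
Under $\lambda$, symmetry gives $E\xi=0$. The identity $\sum_{j=1}^{m+1}\cos^2(jt)=m/2$ gives $E\xi^2=m\sin^2t/(m+2)$. Therefore
$$
Ed^\pm=\cos t,\qquad E\xi^2\le\sin^2t,\qquad E(d^\pm)^2\le1. \tag{S1}
$$

Let $U$ have independent components with distribution $\lambda$, and let $e_l$ be the $l$th unit vector. Suppose that bounded variables $A_l,B_l$ satisfy
$$
E\{A_l\chi(R)\mid U=u+e_l\}=E\{B_l\chi(R)\mid U=u\} \tag{S2}
$$
for every bounded $\chi$ and every $u$ with $u_l<m$. Put $S_l=d^-(U_l)A_l-d^+(U_l)B_l$. Then, for bounded $f$,
$$
E\{S_lf(R,U)\}=E\big[d^+(U_l)B_l\{f(R,U+e_l)-f(R,U)\}\big]. \tag{S3}
$$
To verify this, apply (S2) with $\chi=f(\cdot,u+e_l)$ and sum over $u$. The weights agree because $\lambda(u_l+1)d^-(u_l+1)=\lambda(u_l)d^+(u_l)$. There are no boundary terms because $d^-(0)=d^+(m)=0$.

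## II Proofs

**Proof of Proposition 1.**

(i) The probability of $\{K=k,R=r\}$ is
$$
\lambda(k)\binom{N_1-m+k}{r_1}\binom{N_2-k}{r_2}\,p_{12}^{r_1}\,p_{22}^{r_2}\,p_{11}^{N_1-m+k-r_1}\,p_{21}^{N_2-k-r_2}.
$$
As a function of $k$, this is proportional to (2).

(ii) Use Section I with $s=1$ and $U=K$. Let $A$ and $B$ be the success proportions among the remaining subjects of the two groups, divided by $p_{11}$ and $p_{21}$ respectively. Define the proportion as zero for an empty group, in which case its coefficient in $S$ also vanishes.

By exchangeability, weighting by $A$ amounts to forcing one remaining subject of group 1 to be a success. The same holds for $B$ and group 2. Both sides of (S2) therefore equal the expectation of $\chi$ at independent binomial failure counts with sizes $N_1-m+u$ and $N_2-u-1$.

Taking $f(R,u)=u-E(K\mid R)$ in (S3) gives $E[S\{K-E(K\mid R)\}]=\cos t$. Given $K$, the mean of $S$ is $-2\xi(K)$. Any group contributing to $S$ has size at least $N_z-m+1$. Thus (S1) gives $ES^2\le4\sin^2t+v_m$, and (3) follows from the Cauchy–Schwarz inequality.

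For the last assertion, rewrite (3) as
$$
v\mathcal I\ge\cos^2t\cdot\frac{v}{v_m}\cdot\frac1{1+4\sin^2t/v_m}.
$$
We have $t\le\pi n^{-2/3}$, $v/v_m\ge(n-m+1)/n$, and $v_m\ge\epsilon/n$. The three factors lie in $[0,1]$ and fall short of 1 by at most $\pi^2n^{-4/3}$, $n^{-1/3}$, and $4\pi^2\epsilon^{-1}n^{-1/3}$. Finally, $1+5\pi^2<51$. $\square$

**Proof of Proposition 2.**

Use the natural parameters $\theta_z=\log(p_{z1}/p_{z2})$, with sufficient statistic $X=(n_{11},n_{21})$. Then
$$
\nabla\gamma=(p_{12},-p_{22})^{\mathrm T},\qquad\nabla^2\gamma=\operatorname{diag}(-p_{11}p_{12},\ p_{21}p_{22}).
$$
Define the vector field $\zeta=v^{-1}\big(1/(N_1p_{11}),\,-1/(N_2p_{21})\big)^{\mathrm T}$, and write $\partial=\zeta^{\mathrm T}\nabla$. Then $\partial\gamma=1$, and the score $\Lambda=\zeta^{\mathrm T}(X-EX)$ has variance $1/v$. The function
$$
\kappa=\zeta^{\mathrm T}(\nabla^2\gamma)\zeta=v^{-2}\left(\frac{p_{22}}{N_2^2p_{21}}-\frac{p_{12}}{N_1^2p_{11}}\right)
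$$
converges locally uniformly to a function that vanishes only on a curve. Choose a closed ball $\mathcal B$ in the $\theta$-image of $\Omega$ on which $\kappa$ has constant sign and $|\kappa|\ge c_1>0$ for large $N$. On $\mathcal B$, the field $\zeta$ and its derivatives are bounded, $v$ is of order $1/N$, and $E\Lambda^4\le CN^2$. No constant below depends on the reduction.

*Decomposition of the loss.* Let $\mu_R=E(K\mid R)$ and $\Lambda_R=E(\Lambda\mid R)=\partial\log P(R)$. The exponential form gives
$$
E(\Lambda\mid R,K)=\Lambda_R+K-\mu_R. \tag{S4}
$$
In particular, the conditional supports of $K$ have diameter at most $2\max|\Lambda|$. Since $X$ has finitely many values, this justifies the termwise differentiation below. By (S4), the loss is
$$
L:=1/v-\mathcal I=E\Lambda_R^2+E\operatorname{var}(\Lambda\mid R,K).
$$

Let $\Psi$ be the cumulant function of the binomial model. Then
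$$
\operatorname{var}(X\mid r,k)=\nabla^2\{\log P(r,k)+\Psi\},
$$
which equals $k\nabla^2\gamma$ plus a matrix not depending on $k$. Hence $\operatorname{var}(\Lambda\mid r,k)$ is affine in $k$ with slope $\kappa$. It is nonnegative on the conditional support, which does not depend on $\theta$.

Let $k_r$ be the infimum of that support if $\kappa>0$, and the supremum otherwise. It follows that $\operatorname{var}(\Lambda\mid r,k)\ge c_1|k-k_r|$. With $H=|\mu_R-k_R|$, we obtain
$$
L\ge E\Lambda_R^2+c_1EH,\qquad \partial H=\pm\operatorname{var}(K\mid R), \tag{S5}
$$
where the sign is fixed on $\mathcal B$.

*Bound on the retained information.* Put $L^*=\sup_{\mathcal B}L$ and fix $w>0$. For almost every $\theta$,
$$
\partial E\min(H,w)=\pm E\{\operatorname{var}(K\mid R);H<w\}+E\{\min(H,w)\Lambda_R\}.
$$
Integrate against a fixed smooth probability density $\rho$ supported in $\mathcal B$. Integration by parts and (S5) give
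$$
\int\rho\,E\{\operatorname{var}(K\mid R);H<w\}\le w\int|\operatorname{div}(\rho\zeta)|+w\sqrt{L^*}\le Cw(1+\sqrt{L^*}).
$$
For the complementary event, (S4), Cauchy–Schwarz, and Markov's inequality give
$$
E\{\operatorname{var}(K\mid R);H\ge w\}\le E(\Lambda^2;H\ge w)\le CN\sqrt{L^*/w}.
$$
Adding the two bounds yields, for some $c_2>0$,
$$
c_2N-L^*\le Cw(1+\sqrt{L^*})+CN\sqrt{L^*/w}.
$$
Take $w$ to be a large fixed multiple of $1+L^*$, so that the last term is at most $c_2N/2$. Then $N\le C'(1+L^*)^{3/2}$. Since $1-v\mathcal I=vL$, the result follows. $\square$

**Proof of Proposition 3.**

(i) Fix $k$ and a pattern $\omega$ of marks belonging to $\mathcal E$. These determine the deleted positions. Given the data, the probability of $\omega$ is a product over the listed batches. Each factor is the kernel value if the batch is marked, and one minus that value otherwise.

Let $w_{\omega,k}$ be the product of the factors for the retained batches. Let $\bar w_{\omega,k}(R)$ be its average over all assignments of the observations in $R$ to the retained positions, within samples. Define
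$$
c(R,k)=\prod_l\lambda(k_l)\sum_{\omega\in\mathcal E}\bar w_{\omega,k}(R).
$$

The deleted batches are independent of the retained observations. Their factors integrate to $\prod_l\alpha_l^{k_l}\beta_l^{m-k_l}$. The retained sample sizes, $N_z-smd_z$, do not depend on $(\omega,k)$. Let $\nu_F$ be the distribution of unordered independent samples of these sizes. On $\mathcal E$, the joint distribution of $(R,K)$ is therefore
$$
c(R,k)\,\exp(k^{\mathrm T}\gamma)\,\prod_l\beta_l^m\;\nu_F(dR).
$$
This proves (4). For the dummy symbol, take $c(R,k)=1\{k=0\}$.

(ii) Let $\hat a_l,\hat b_l$ be the $U$-statistics of the main sample, and put
$$
A_l=1_{\mathcal E}\,\hat a_l/\alpha_l,\qquad B_l=1_{\mathcal E}\,\hat b_l/\beta_l,\qquad \Delta_l=\hat a_l/\alpha_l-\hat b_l/\beta_l.
$$

*Verification of (S2).* Since $R$ is symmetric in the main sample, we may replace each $U$-statistic by its kernel evaluated on one fixed batch of that sample. Condition on all marks, in $\mathcal E$. The batches remain independent. A marked batch in the list for $a_l$ has the distribution $F^{a}$ with density $a_l/\alpha_l$ relative to that of an ordinary batch. Define $F^{b}$ similarly.

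Consider three batches: the fixed main batch, marked batch $u_l+1$ in the list for $a_l$, and marked batch $m-u_l$ in the list for $b_l$. All other observations contribute to $R$ in the same way on both sides of (S2).

- On the left, the weighted main batch has distribution $F^{a}$, the second batch is deleted, and the third is retained with distribution $F^{b}$.
- On the right, the weighted main batch has distribution $F^{b}$, the second is retained with distribution $F^{a}$, and the third is deleted.

Because $R$ is unordered, the two sides agree.

*Lower bound.* The variables $A_l,B_l$ vanish off $\mathcal E$, and $K=U$ on $\mathcal E$. Hence (S3) also holds with $f$ evaluated at $K$. The main sample, $U$, and $\mathcal E$ are independent. Applying (S3) to the components of $D$ gives
$$
E(SD^{\mathrm T})=P(\mathcal E)\cos t\cdot\mathrm{Id}.
$$
Moreover,
$$
S_l=1_{\mathcal E}\big\{\Delta_l\cos t-\xi(U_l)(\hat a_l/\alpha_l+\hat b_l/\beta_l)\big\}. \tag{S6}
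$$
The $\xi(U_l)$ are independent with mean zero, so
$$
E(SS^{\mathrm T})\le P(\mathcal E)\{\cos^2t\operatorname{var}(\Delta)+4\epsilon^{-2}\sin^2t\cdot\mathrm{Id}\}.
$$
The matrix Cauchy–Schwarz inequality now gives
$$
\mathcal I\ge P(\mathcal E)\{\operatorname{var}(\Delta)+4\epsilon^{-2}\tan^2t\cdot\mathrm{Id}\}^{-1}. \tag{S7}
$$

The number of marks in a list is binomial with mean at least $2m$. Chernoff's inequality gives $P(\mathcal E^c)\le2se^{-m/4}$.

By the Hoeffding decomposition for bounded kernels, $\Delta$ equals the main-sample version of $T$ plus an orthogonal remainder with second moment $O(N^{-2})$. The main sample omits $O(N^{2/3})$ observations. Therefore
$$
\operatorname{var}(\Delta)=v+O(N^{-4/3}),\qquad E\|\Delta-T\|^2=O(N^{-4/3}). \tag{S8}
$$
Also $\tan^2t=O(N^{-4/3})$, and the eigenvalues of $v$ are of order $1/N$. Thus (S7) proves the lower bound.

*Upper bound and score equivalence.* Consider the submodel
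$$
dF_{z,\eta}=\{1+(N/N_z)\eta^{\mathrm T}h_z\}\,dF_z. \tag{S9}
$$
At $\eta=0$, its score is $NT$, and the Jacobian of $\gamma$ is $Nv$. By (i), $E(K\mid R)=\mu(R;\gamma)$ for a known function $\mu$, whose derivative in $\gamma$ is $\operatorname{var}(K\mid R)$. Differentiating the identity $E_\eta\{K-\mu(R;\gamma(\eta))\}=0$ gives $E(DT^{\mathrm T})=\mathcal Iv$. Hence
$$
E\{(T-vD)(T-vD)^{\mathrm T}\}=v-v\mathcal Iv.
$$
The left side is nonnegative definite, so $\mathcal I\le v^{-1}$. By the lower bound, the right side is $O(N^{-4/3})$. This completes (ii).

(iii) *Conditional normality.* Put $W=\mathbf 1^{\mathrm T}D/\sqrt{I^*}$ and $x=v^{-1}\mathbf 1/\sqrt{I^*}$. Then $\|x\|=O(N^{1/2})$ and $\sum_lx_l=\sqrt{I^*}$. By (S6), (S8), and (ii),
$$
x^{\mathrm T}S-W=x^{\mathrm T}(S-vD)\to0\quad\text{in }L_2.
$$
Let $f$ be bounded with a bounded Lipschitz derivative, and let $|\chi(R)|\le1$. By (S3),
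$$
E\{x^{\mathrm T}S\,\chi(R)f(W)\}=\sum_lx_lE\big[d^+(U_l)B_l\,\chi(R)\{f(W+1/\sqrt{I^*})-f(W)\}\big].
$$
Since $d^+(U_l)B_l\to1$ in $L_1$, the right side is $E\{\chi(R)f'(W)\}+o(1)$, uniformly in $\chi$. It follows that
$$
E\,\big|E\{f'(W)-Wf(W)\mid R\}\big|\to0.
$$

For every Lipschitz $g$, Stein's equation $f'(w)-wf(w)=g(w)-\int g\,d\Phi$ has a solution of this type (Chen et al. 2011, Lemma 2.4). Thus $E\{g(W)\mid R\}\to\int g\,d\Phi$ in probability. Approximating indicators on a finite grid shows that the conditional distribution function of $W$ converges uniformly to $\Phi$, in probability.

By (ii) and the delta method, $W=\sqrt{I^*}(\bar\gamma-\gamma_0)+o_p(1)$, where $\gamma_0$ is the true common value.

*Inversion.* Fix a real $b$, and set $\gamma_N=\gamma_0+bN^{-1/2}$. In (S9), the Jacobian $Nv$ has a bounded inverse, and $\gamma(\eta)$ has bounded second derivatives near zero. The inverse function theorem gives $\eta_N=O(N^{-1/2})$ with $\gamma(\eta_N)=\gamma_N\mathbf 1$.

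The preceding arguments apply under $F_{\eta_N}$, because $\alpha_l$, $\beta_l$, and $Nv$ change by $o(1)$. Under $F_{\eta_N}$, the standardized conditional score at $\gamma_N$ and the conditional upper tail probability at $\gamma_N$ are therefore
$$
\sqrt{I^*}(\bar\gamma-\gamma_N)+o_p(1)\qquad\text{and}\qquad1-\Phi\{\sqrt{I^*}(\bar\gamma-\gamma_N)\}+o_p(1).
$$
The lower tail has the analogous expansion.

The functions $h_z$ are bounded and $\eta_N=O(N^{-1/2})$, so the sample distributions under $F$ and $F_{\eta_N}$ are mutually contiguous. The expansions consequently hold under $F$ as well. The score and the tail probabilities of the one-parameter family (4) are monotone in the parameter, and $N^{1/2}(\bar\gamma-\gamma_0)$ is tight. Applying the expansions on arbitrarily fine finite grids of $b$ locates the estimator and the confidence limits as claimed. $\square$

**Proof of Proposition 4.**

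For a discrete reduction,
$$
P_p(r,k)=\sum_xP(r,k\mid x)P_p(x)
$$
is a polynomial in $p$ with nonnegative coefficients, and so is $P_p(r)$. Choose $(r,k)$ for which their ratio is not constant. This ratio is a function of $\tau(p)$, which proves necessity.

Conversely, multiply the monomials of $A$ and $B$ by powers of the within-sample sums of cell probabilities, all of which equal one. In this way both polynomials can be made homogeneous of a common degree $d_z$ in each sample, still with nonnegative coefficients. Each monomial is then the probability of a particular ordered batch. After division by a common constant, $A$ and $B$ are the means of two kernels.

Apply Proposition 3 with $s=1$ and $M$ as in Remark 3, taking equal sample sizes. Wherever the gradient of $\log(A/B)$ is nonzero, $Nv$ is bounded away from zero, so $v\mathcal I\to1$. Such a point exists because $A/B$ is not constant. For large $N$ the information there is positive, and hence the conditional probabilities are not all constant. $\square$

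**Proof of Corollary 1.**

Setting I is a direct case of Proposition 3, with $v=\operatorname{diag}(v_1,\ldots,v_J)$.

For exactness in Setting II, let $\beta_{lj}$ be the mean of $b_l$ in table $j$, and let $H_l$ be the set of $m$ tables deleted from the two lists with index $l$. Repeat the proof of Proposition 3(i), averaging over the initial permutation. For each fixed $(\omega,k)$, a uniform permutation places uniformly distributed disjoint sets $H_1,\ldots,H_s$ in the deleted positions. It places the other tables in uniformly random order.

Given these sets, the deleted factors integrate to
$$
\phi^{\sum_lk_l}\prod_l\prod_{j\in H_l}\beta_{lj}.
$$
The retained factors average to the same $\bar w_{\omega,k}(R)$ as before. The joint distribution is thus $c(R,k)\phi^{\sum_lk_l}$ times a measure on $R$ that does not depend on $k$. This proves exactness.

Under the assumptions of (ii), the tables are independent and identically distributed, and the influence functions are $h_l=(a_l-\phi b_l)/\alpha_l$. Taking expectations given $(p_{11},p_{21})$ maps functions of a table bijectively onto polynomials with degrees at most $N_1$ and $N_2$ in the two variables. Under this map, $h_l$ corresponds to a nonzero multiple of
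$$
(p_{11}-\phi p_{21})\,p_{11}^ip_{21}^{i'}.
$$
Hence the $h_l$ form a basis of the space $\mathcal G$ of functions with mean zero at every baseline. All table outcomes have positive probability, so $\operatorname{var}(h)$ is nonsingular and Proposition 3 applies.

The nuisance scores are $E\{f(p_{21})\mid\text{table}\}$, for bounded $f$ with $\int f\,dQ=0$. A function with mean zero is orthogonal to all of them exactly when its conditional mean vanishes on the support of $Q$. That conditional mean is a polynomial in $p_{21}$ of degree at most $N_1+N_2$, so it then vanishes identically. The orthogonal complement of the nuisance scores is therefore $\mathcal G$.

The covariance of $h_l$ with the score for $\gamma$ is $\phi\beta_l/\alpha_l=1$. The projection of that score on $\mathcal G$ thus has variance $\mathbf 1^{\mathrm T}\operatorname{var}(h)^{-1}\mathbf 1=I^*/J$, which proves (ii).

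Finally, the Breslow–Peto estimating function is proportional to $h_{00}$. It is efficient only if $\operatorname{cov}(h_{00},h_l)$ does not depend on $l$. At $\phi=1$, put $\mu_i=\int p^i\,dQ$ and $\sigma=N_1^{-1}+N_2^{-1}$. Then
$$
\operatorname{var}(h_{00})=\sigma\frac{\mu_1-\mu_2}{\mu_1^2},\qquad\operatorname{cov}(h_{00},h_{01})=\sigma\frac{\mu_2-\mu_3}{\mu_1\mu_2}.
$$
These differ because $\mu_2^2<\mu_1\mu_3$, which verifies the statement following the corollary. $\square$

**Proof of Corollary 2.**

(i) Let $\mathcal F_j$ contain the group labels, all events and censorings before $t_j$, and all earlier randomization. Given $\mathcal F_j$, the event counts at $t_j$ are independent binomial with the risk set sizes $N_{1j},N_{2j}$. By Proposition 1(i), $L_j(\gamma)$ is the conditional probability of $K_j$ given $(\mathcal F_j,R_j)$. Its support does not depend on $\gamma$. The conditional expectation of $L_j(\gamma')/L_j(\gamma)$ is therefore one.

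(ii) By Chebyshev's inequality, with probability at least $1-2\epsilon^{-1}N^{-1/3}$,
$$
N_{zj}\ge(1-N^{-1/3})NP_{zj},\qquad z=1,2.
$$
For $N\ge8$, both sizes are then at least $\epsilon N/2$. On this event, Proposition 1(ii) bounds the information of the $j$th factor, given $\mathcal F_j$, from below by $1-CN^{-1/3}$ times the $j$th term of $\mathcal I^*$. Off this event, the information is nonnegative definite. Taking expectations, enlarging $C$, and summing over $j$ completes the proof. $\square$
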